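\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts}
\usepackage{cite}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newtheorem{thm}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\title{\LARGE \bf A Short Stability Proof for an Output Feedback Stabilizer of MIMO Nonlinear Systems with Uncertain Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof that the disturbance observer-based controller of Ha and Back achieves semi-global practical stability. The plant has a vector relative degree and input-to-state stable zero dynamics, its nominal model is globally stabilized by state feedback, and its input gain is close to a state-dependent nominal gain. The proof rests on one small-gain inequality over time windows and needs neither a singular perturbation form nor a Lyapunov function for the fast variables. We state two conditions that the original proof uses and the original statement omits. The gain bound must hold with the nominal gain evaluated at the controller's copy of the internal state, and the ideal compensation signal must be uniformly continuous. Counterexamples show that the theorem is false if either condition is dropped.
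\end{abstract}

\section{Introduction}
A standard way to stabilize a nonlinear system from its output is to feed a state feedback law with the estimate from a high-gain observer, saturated so that its initial peak cannot reach the plant \cite{EK1992,Teel94,AK1999}. When the input gain is uncertain, the effect of the uncertainty has to be estimated too. That effect depends on the input, so the estimator closes a second, fast loop whose stability must be proved.

Several works deal with this loop. In \cite{FK2008}, an extended high-gain observer is used for single-input systems, and multi-input multi-output (MIMO) versions are developed in \cite{Wang2015,WK2022}. In \cite{BackShim2009}, a disturbance observer recovers the nominal transient of a MIMO system whose gain lies in a known sector. These MIMO designs compare the actual gain with a constant matrix. Ha and Back \cite{HB2019} allow a nominal gain that depends on the state, and they treat disturbances and further uncertainties in \cite{HB2023}.

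The proof in \cite{HB2019} differentiates the filter states repeatedly to reach a singular perturbation form, and shifts that form by its quasi-steady state. It then extracts a sector nonlinearity, obtains a quadratic Lyapunov function from the circle criterion, and weights it against a second one for the observer. Finally, it proves that a product of level sets is reached and is invariant. The recent analyses \cite{WK2022,KS2025} of related controllers also go through scaled error coordinates and a Lyapunov function for the fast subsystem.

Our aim is to prove the main result of \cite{HB2019} without these constructions. We view the two filters as a single convolution operator $\Q$, which has an $L^2$ gain of at most $\gamma$ and reproduces slow signals. If $\mu$ bounds the relative gain error, the design rule of \cite{HB2019} gives $\mu\gamma<1$. The compensation error $\tilde w$ satisfies $\|\tilde w\|_*\le\mu\gamma\|\tilde w\|_*$ in a suitable seminorm, which is finite because of the saturation. Hence $\|\tilde w\|_*=0$, and the nominal Lyapunov function does the rest.

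We make two contributions. The first is this proof, which covers every controller produced by the procedure of \cite{HB2019}, with the same initial sets and the same conclusion. The second is a correction. As printed, Theorem~1 of \cite{HB2019} is false, because it omits two conditions on which its proof relies. We include them (Assumptions \ref{ass:gain} and \ref{ass:uc}) and show that neither can be dropped. All comparisons refer to \cite{HB2019}, since we had access only to the abstract of \cite{HB2023}.

The tools are classical. The small-gain argument and its link to the circle criterion go back to Sandberg and Zames \cite{Zames1966,DV1975}, and a gain condition of this form appears in \cite{FK2008}. Norms over sliding windows (Stepanov norms) are applied to Lur'e systems in \cite{GGL2021}. Our last step is the usual argument for perturbations that are small in the mean \cite{Krasovskii}.

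Section \ref{sec:problem} sets up the problem. Section \ref{sec:main} recalls the controller and proves the theorem. Section \ref{sec:examples} contains the counterexamples, and Section \ref{sec:conclusion} concludes.

{\bf Notation}: We write $[x;y]$ for a stacked vector, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|\cdot\|_{L^2(J)}$ for the $L^2$ norm on an interval $J$.

\section{Problem Formulation}\label{sec:problem}
The plant has $m$ inputs, $m$ outputs, and vector relative degree $\{\nu_1,\dots,\nu_m\}$. Its normal form is
\begin{equation}\label{eq:plant}
\begin{split}
\dot z&=F_0(z,x)\\
\dot x&=Ax+B(F(z,x)+G(z,x,t)u)\\
y&=Cx
\end{split}
\end{equation}
where $z\in\R^{n-\nu}$, $x\in\R^\nu$, and $\nu=\nu_1+\dots+\nu_m$. The matrices $A,B,C$ are block diagonal, and their $i$th blocks describe a chain of $\nu_i$ integrators with state $[y_i;\dot y_i;\dots;y_i^{(\nu_i-1)}]$. The gain $G$ is uncertain, and a nominal gain $\bar G(z,x)$ is known. The maps $F_0,F,G,\bar G$ are smooth, and $G$ and $\bar G$ are invertible everywhere.

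With $\chi=[\bar z;x]$ and a locally Lipschitz feedback $U_r$, the nominal closed loop is $\dot\chi=f(\chi)$, where
\begin{equation*}
f(\chi)=\begin{bmatrix}F_0(\bar z,x)\\ Ax+B\big(F(\bar z,x)+\bar G(\bar z,x)U_r(\bar z,x)\big)\end{bmatrix}.
\end{equation*}

\begin{assumption}\label{ass:iss}
There are $\beta_z\in\mathcal{KL}$ and $\gamma_z\in\mathcal K$ such that, for every bounded piecewise continuous $x(\cdot)$, the solutions of $\dot z=F_0(z,x)$ exist for $t\ge0$ and satisfy
\[
\|z(t)\|\le\beta_z(\|z(0)\|,t)+\gamma_z\Big(\sup_{0\le s\le t}\|x(s)\|\Big).\quad\diamond
\]
\end{assumption}

\begin{assumption}\label{ass:gas}
The origin of $\dot\chi=f(\chi)$ is globally asymptotically stable. As in \cite{HB2019}, we fix a smooth Lyapunov function $\bar V$, with $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\alpha_3\in\mathcal K$, such that
\begin{equation}\label{eq:V}
\begin{split}
&\alpha_1(\|\chi\|)\le\bar V(\chi)\le\alpha_2(\|\chi\|),\\
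&\nabla\bar V(\chi)f(\chi)\le-\alpha_3(\|\chi\|).\quad\diamond
\end{split}
\end{equation}
\end{assumption}

Let $S_{\bar z},S_z,S_x$ be closed balls about the origin with arbitrary radii $\delta_{\bar z},\delta_z,\delta_x$. Choose $l>0$ such that $\Omega=\{\bar V\le l\}$ contains $S_{\bar z}\times S_x$ and the two sets have disjoint boundaries. By \eqref{eq:V}, $\nabla\bar V\ne0$ where $\bar V=l$, so all such points lie on the boundary of $\Omega$. It follows that
\[
l_0:=\max_{S_{\bar z}\times S_x}\bar V<l .
\]
Put $l_z=\beta_z(\delta_z,0)+\gamma_z(\alpha_1^{-1}(l))$ and define the compact set
\[
K=\{(z,\bar z,x):\|z\|\le l_z,\ [\bar z;x]\in\Omega\}.
\]

When arguments are omitted, $F$ means $F(z,x)$, $G$ means $G(z,x,t)$, and $\bar F,\bar G,U_r$ mean $F,\bar G,U_r$ evaluated at $(\bar z,x)$. Define
\begin{equation}\label{eq:wstar}
\begin{split}
M&=I-G\bar G^{-1},\\
w^*&=\bar GG^{-1}\big[\bar F-F+(\bar G-G)U_r\big].
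\end{split}
\end{equation}
The signal $w^*$ is the ideal compensation: the input $u=\bar G^{-1}w^*+U_r$ gives $F+Gu=\bar F+\bar GU_r$.

\begin{assumption}\label{ass:gain}
$\|M\|\le\mu<1$ on $K\times[0,\infty)$. \hfill$\diamond$
\end{assumption}

\begin{assumption}\label{ass:uc}
$w^*$ is uniformly continuous on $K\times[0,\infty)$. \hfill$\diamond$
\end{assumption}

Assumption \ref{ass:gain} makes $G$, $G^{-1}$, and $w^*$ bounded on $K\times[0,\infty)$. Assumption \ref{ass:uc} then holds whenever $G$ is uniformly continuous there, for instance if $G$ is constant or periodic in $t$.

\begin{remark}\label{rem:hyp}
The gain condition printed in \cite{HB2019} is
\begin{equation}\label{eq:printed}
\|I-G(z,x,t)\bar G^{-1}(z,x)\|\le\mu<1\quad\forall (z,x,t).
\end{equation}
It implies Assumption \ref{ass:gain} if $\bar G$ does not depend on $z$. The proof of Lemma~3 in \cite{HB2019} applies it with $\bar G^{-1}(\bar z,x)$ in place of $\bar G^{-1}(z,x)$, and this is Assumption \ref{ass:gain}. Likewise, the proof of Lemma~4 there uses a uniform bound on the time derivative of $w^*-\bar F$, which is called $\eta^*_{[1]}$. We use Assumption \ref{ass:uc} only to make the same signal uniformly continuous along solutions, so that bound would also suffice. Thus our proof needs nothing that the original proof does not use. \hfill$\diamond$
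\end{remark}

The goal is to keep all solutions from the given sets bounded, and to bring $x$ into an arbitrarily small ball, using only $y$.

\section{Main Result}\label{sec:main}
We recall the controller and state the theorem, and then analyze the closed loop.

\subsection{The Controller}
The controller of \cite{HB2019} has states $\bar z\in\R^{n-\nu}$ and $q,p\in\R^\nu$, and a parameter $\tau>0$:
\begin{equation}\label{eq:ctrl}
\begin{split}
\dot{\bar z}&=F_0(\bar z,\phi(q))\\
\dot q&=A_{a\tau}q+B^q_{a\tau}y\\
\dot p&=A_{a\tau}p+B^p_{a\tau}\bar G(\bar z,\phi(q))u\\
w&=Cp+B^\top B^q_{a\tau}(Cq-y)+F(\bar z,\phi(q))\\
u&=\bar G^{-1}(\bar z,\phi(q))\Phi(w)+U_r(\bar z,\phi(q)).
\end{split}
\end{equation}
Here $B^q_{a\tau}$ is block diagonal with blocks $[a_{i\nu_i}/\tau;\dots;a_{i1}/\tau^{\nu_i}]$, $A_{a\tau}=A-B^q_{a\tau}C$, and $B^p_{a\tau}=BB^\top B^q_{a\tau}$.

The coefficients are chosen as follows. The polynomial $s^{\nu_i-1}+a_{i\nu_i}s^{\nu_i-2}+\dots+a_{i2}$ is Hurwitz, $a_{i1}>0$, and the Nyquist plot of
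\[
H_i(s)=\frac{a_{i1}}{s(s^{\nu_i-1}+a_{i\nu_i}s^{\nu_i-2}+\dots+a_{i2})}
\]
neither meets nor encircles the closed disk whose diameter is the segment from $-1/(1-\mu)$ to $-1/(1+\mu)$. We restate this rule in terms of
\[
Q_i(s)=\frac{H_i(s)}{1+H_i(s)}=\frac{a_{i1}}{s^{\nu_i}+a_{i\nu_i}s^{\nu_i-1}+\dots+a_{i1}}.
\]
The disk is $\{\zeta\in\mathbb C:|1+\zeta|\le\mu|\zeta|\}$. It contains $-1$, so $Q_i$ is stable by the Nyquist criterion. The plot avoids it, so $\mu|Q_i(j\omega)|<1$ for $\omega\ne0$. Since $Q_i(0)=1$ and $Q_i(\infty)=0$, we obtain
\begin{equation}\label{eq:smallgain}
\mu\gamma<1,\qquad\gamma:=\max_i\max_{\omega\in\R}|Q_i(j\omega)|.
\end{equation}
The eigenvalues of $A_{a\tau}$ are the poles of the $Q_i(\tau s)$, so $A_{a\tau}$ is Hurwitz.

The saturations $\phi$ and $\Phi$ are bounded $C^1$ maps whose Jacobians have norm at most one, and
\begin{equation}\label{eq:sat}
\phi(x)=x,\quad\Phi(w^*)=w^*\quad\text{on }K\times[0,\infty).
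\end{equation}
In \cite{HB2019} these identities are imposed on somewhat larger sets. We do not need the extra margins.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:iss}--\ref{ass:uc} hold, let \eqref{eq:ctrl} be designed as above, and let $S_q,S_p\subset\R^\nu$ be compact. For every $\epsilon>0$ there are $\tau^*>0$ and $T_\epsilon>0$ with the following property. For each $0<\tau<\tau^*$, the solutions $[\bar z;z;x;q;p]$ of \eqref{eq:plant} and \eqref{eq:ctrl} starting in $S_{\bar z}\times S_z\times S_x\times S_q\times S_p$ exist for all $t\ge0$, are bounded uniformly in $t$ and in the initial state, and satisfy
\begin{equation}\label{eq:goal}
\|x(t)\|\le\epsilon,\quad\forall t\ge T_\epsilon.
\end{equation}
\end{thm}

\subsection{Stability Analysis}
Let $0<\tau\le1$. For each solution, let $[0,T)$ be the largest interval on which it exists and $\chi=[\bar z;x]$ satisfies $\bar V(\chi)<l$. All signals are considered on this interval. Positive constants $c$ and $\lambda$ may change from line to line. These constants, and the bound implied by calling a signal \emph{bounded}, do not depend on $\tau$, $t$, or the initial state.

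By Assumption \ref{ass:iss}, $(z,\bar z,x)$ stays in $K$. Since $\phi$ and $\Phi$ are bounded, so are
\[
u,\qquad v:=F+Gu,\qquad\dot z,\qquad\dot\chi .
\]
The states $q$ and $p$ solve stable linear equations with bounded inputs, so they admit a bound that depends only on $\tau$.

For a signal $r$, define the seminorm
\[
\|r\|_*=\limsup_{\tau\to0}\ \sup\|r\|_{L^2(J)},
\]
where the supremum runs over all initial states and all intervals $J\subset[\sqrt\tau,T)$ of length at most one (it is zero if there are none). Write $r\approx r'$ if $\|r-r'\|_*=0$. Every bounded signal has a finite seminorm. Every signal that tends to zero uniformly on $[\sqrt\tau,T)$ as $\tau\to0$ is $\approx0$. This includes the peaking terms $\tau^{-N}e^{-\lambda t/\tau}$, for any $N$.

Let $h$ be the impulse response of ${\rm diag}\{Q_i(s)\}$, so that $\|h(\sigma)\|\le ce^{-\lambda\sigma}$ and $\int_0^\infty h=I$. The zero-state response of ${\rm diag}\{Q_i(\tau s)\}$ to an input $r$ is
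\[
\Q[r](t)=\int_0^{t/\tau}h(\sigma)\,r(t-\tau\sigma)\,d\sigma .
\]

\begin{lemma}\label{lem:filter}
Let $r$ be bounded. Then
\begin{enumerate}
\item[(a)] $\|\Q[r]\|_*\le\gamma\|r\|_*$;
\item[(b)] $\Q[r]\approx r$ if $r$ is uniformly continuous, with a modulus independent of $\tau$ and the initial state. \hfill$\diamond$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $J$ start at $t_0$. On $J$, the signal $\Q[r]$ is the sum of the responses to the restrictions of $r$ to $J$ and to $[0,t_0)$. By Parseval's identity, the first has $L^2$ norm at most $\gamma\|r\|_{L^2(J)}$. The second is at most $ce^{-\lambda(t-t_0)/\tau}$, so its $L^2(J)$ norm is at most $c\sqrt\tau$.

(b) Let $\varpi$ be a bounded modulus of continuity for $r$. Since $\int_0^\infty h=I$,
\[
\|\Q[r](t)-r(t)\|\le\int_0^\infty\!\|h(\sigma)\|\varpi(\tau\sigma)\,d\sigma+ce^{-\lambda t/\tau}.
\]
The integral tends to zero with $\tau$ by dominated convergence.
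\end{proof}

\begin{lemma}\label{lem:main}
$\dot\chi\approx f(\chi)$. \hfill$\diamond$
\end{lemma}

\begin{proof}
The observer error satisfies
\begin{equation}\label{eq:obs}
\dot q-\dot x=A_{a\tau}(q-x)-Bv .
\end{equation}
Let $\Delta$ be diagonal with blocks ${\rm diag}\{\tau^{\nu_i-1},\dots,\tau,1\}$, and let $A_\xi=A_{a\tau}|_{\tau=1}$. Then $e^{A_{a\tau}t}=\Delta e^{A_\xi t/\tau}\Delta^{-1}$ and $\Delta^{-1}B=B$, so
\[
\|e^{A_{a\tau}t}\|\le c\tau^{-\nu}e^{-\lambda t/\tau},\qquad\|e^{A_{a\tau}t}B\|\le ce^{-\lambda t/\tau}.
\]
Using $\phi(x)=x$ and the boundedness of $v$, we get
\[
\|\phi(q)-x\|\le\|q-x\|\le c\tau^{-\nu}e^{-\lambda t/\tau}+c\tau .
\]
Hence, replacing $\phi(q)$ by $x$ in $F_0$, $F$, $\bar G$, $\bar G^{-1}$, or $U_r$ causes an error that is bounded and $\approx0$. In particular, $\dot{\bar z}\approx F_0(\bar z,x)$. It remains to show that $v\approx\bar F+\bar GU_r$.

The blocks of $A_{a\tau}$ are in observer form, so
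\[
C(sI-A_{a\tau})^{-1}B={\rm diag}\{\tau^{\nu_i}Q_i(\tau s)/a_{i1}\}.
\]
Also, $B^\top B^q_{a\tau}={\rm diag}\{a_{i1}/\tau^{\nu_i}\}$ and $Cq-y=C(q-x)$. Solving \eqref{eq:obs} and the equation for $p$ therefore gives
\begin{equation}\label{eq:w}
w=F(\bar z,\phi(q))+\Q\big[\bar G(\bar z,\phi(q))u-v\big]+\rho,
\end{equation}
where the free response $\rho$ obeys $\|\rho\|\le c\tau^{-2\nu}e^{-\lambda t/\tau}$. Thus $\rho\approx0$.

Let $\tilde w=\Phi(w)-w^*$, which is bounded. The formula for $u$ and \eqref{eq:wstar} give, with bounded errors,
\begin{align}
\bar G(\bar z,\phi(q))u&\approx w^*+\tilde w+\bar GU_r,\nonumber\\
v&\approx F+G\bar G^{-1}(w^*+\tilde w)+GU_r\nonumber\\
&=\bar F+\bar GU_r+(I-M)\tilde w.\label{eq:v}
\end{align}
So the input of $\Q$ in \eqref{eq:w} is $\approx w^*-\bar F+M\tilde w$, and by Lemma \ref{lem:filter}(a) we may substitute this expression for it. Since $\dot z$ and $\dot\chi$ are bounded, Assumption \ref{ass:uc} allows us to apply Lemma \ref{lem:filter}(b) to $w^*-\bar F$. Hence
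\[
w\approx\bar F+\Q[w^*-\bar F]+\Q[M\tilde w]\approx w^*+\Q[M\tilde w].
\]
The map $\Phi$ is $1$-Lipschitz and fixes $w^*$, so
\begin{equation}\label{eq:key}
\|\tilde w\|_*\le\|w-w^*\|_*=\|\Q[M\tilde w]\|_*\le\gamma\mu\|\tilde w\|_* .
\end{equation}
Since $\|\tilde w\|_*<\infty$ and $\gamma\mu<1$, we have $\tilde w\approx0$. Now \eqref{eq:v} gives $v\approx\bar F+\bar GU_r$.
\end{proof}

We can now prove Theorem \ref{thm:main}. Put $V(t)=\bar V(\chi(t))$ and $\alpha=\alpha_3\circ\alpha_2^{-1}$. By \eqref{eq:V},
\begin{equation}\label{eq:Vdot}
\dot V\le-\alpha(V)+d,\qquad d:=\big|\nabla\bar V(\chi)(\dot\chi-f(\chi))\big|.
\end{equation}
The signal $d$ is bounded, and $d\approx0$ by Lemma \ref{lem:main}. Fix
\[
b=\tfrac12\min\{l,\alpha_1(\epsilon)\},\qquad0<\delta<\min\{b,\,l-l_0,\,\tfrac12\alpha(b)\}.
\]
By the Cauchy--Schwarz inequality, there is $\tau^*>0$ such that, for $\tau<\tau^*$, the integral of $d$ is at most $\delta/2$ over each interval $J$ in the definition of $\|\cdot\|_*$. As $d$ is bounded, we may require the same over $[0,\min\{\sqrt\tau,T\})$. Then
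\[
\int_{t_0}^td(s)\,ds\le\delta(1+t-t_0),\qquad0\le t_0\le t<T.
\]

Suppose $V(t)>b$. Let $t_0$ be the last earlier time at which $V=b$, or $t_0=0$ if there is none. Integrating \eqref{eq:Vdot} from $t_0$ gives
\[
V(t)\le V(t_0)+\delta-\tfrac12\alpha(b)(t-t_0).
\]
Hence, for every $t\in[0,T)$,
\begin{equation}\label{eq:final}
V(t)\le\max\{b,\ l_0-\tfrac12\alpha(b)t\}+\delta .
\end{equation}
The right-hand side is at most $\max\{b,l_0\}+\delta<l$, and the whole state is bounded on $[0,T)$ by a constant depending only on $\tau$. Maximality of $T$ therefore forces $T=\infty$, which proves existence and uniform boundedness. For $t\ge T_\epsilon:=2l/\alpha(b)$, inequality \eqref{eq:final} gives $V(t)\le2b\le\alpha_1(\epsilon)$. Thus $\|x(t)\|\le\|\chi(t)\|\le\epsilon$, and Theorem \ref{thm:main} is proved.

\section{Examples}\label{sec:examples}
The two examples below are not needed for the proof. Both satisfy every hypothesis printed in \cite{HB2019}, and in both the conclusion of Theorem \ref{thm:main} fails. The first violates only Assumption \ref{ass:gain}, and the second only Assumption \ref{ass:uc}.

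\subsection{Condition \eqref{eq:printed} Cannot Replace Assumption \ref{ass:gain}}
Let $R(\theta)$ be the planar rotation by $\theta$. Let $\theta(z)$ be smooth, with $\theta(0)=0$ and $\theta(z)=\pi$ for $z\ge1$. Consider
\[
\dot z=-z,\qquad\dot x=x+R(\theta(z))u,\qquad y=x\in\R^2,
\]
with $\bar G(z)=G(z)=R(\theta(z))$ and $U_r=-2\bar G^{-1}x$. Then $f(\chi)=-\chi$, and \eqref{eq:printed} holds with $\mu=1/2$. Take $\bar V=\|\chi\|^2$, $\delta_{\bar z}=\delta_x=1$, $l=3$, and $a_{11}=a_{21}=1$.

For every gain satisfying \eqref{eq:printed} we have $\|w^*\|\le10\|x\|$. So the saturations, including the margins of \cite{HB2019}, can be fixed independently of $\delta_z$. Let them act componentwise by odd nondecreasing functions. Then $\|u\|\le\bar u$, with $\bar u$ independent of $\delta_z$ and $\tau$.

Choose $z(0)=\delta_z>\max\{1,\bar u\}$, $x(0)=[1;0]$, and zero controller states. Then $\bar z\equiv0$, so the controller uses $\bar G=I$, whereas $G=-I$ for $t\le\ln\delta_z$. On this interval, with $\eta=p_1+(q_1-x_1)/\tau$, the first components obey
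\begin{align*}
\dot x_1&=x_1-u_1,&u_1&=\Phi(\eta+\phi(q_1))-2\phi(q_1),\\
\tau\dot q_1&=x_1-q_1,&\tau\dot\eta&=-\eta+2u_1-x_1 .
\end{align*}
The solution starts in the region $\{x_1\ge1,\ q_1\ge0,\ \eta\le0\}$. There $u_1\le-\phi(q_1)\le0$, so the vector field points strictly inward on each face and $\dot x_1\ge x_1$. Hence $x_1(\ln\delta_z)\ge\delta_z>\bar u$. Afterwards $\dot x_1\ge x_1-\bar u$, so $x_1\to\infty$ for every $\tau>0$.

\subsection{Assumption \ref{ass:uc} Cannot Be Dropped}
Consider the scalar plant
\[
\ddot y=-1+(1-\mu g(t))u,\qquad\bar G=1,\quad U_r=1-y-\dot y .
\]
Here $g$ is smooth, takes values in $[0,1]$, and equals $\frac12(1+\cos kt)$ on $J_k=[k^2,k^2+k]$ for $k=1,2,\dots$. Take $Q_1(s)=1/(s^2+s/14+1)$, which meets the design rule for small $\mu>0$.

Every gain with $|1-G|\le\mu$ gives $|w^*|\le\mu|U_r|/(1-\mu)$. Therefore, if $\mu$ is small, and then $\delta_x$, $l$, and the margins of \cite{HB2019} are small enough, the following choice is admissible. We have $\|\phi\|\le\mu^2$, and $\Phi$ is odd, nondecreasing, the identity on $[-3\mu/2,3\mu/2]$, and equal to $2\mu$ on $[3\mu,\infty)$. Then $u=1+\Phi(w)+O(\mu^2)$, and so
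\[
\ddot y=\Phi(w)-\mu g+O(\mu^2),\qquad u-\ddot y=1+\mu g+O(\mu^2),
\]
with constants independent of $\mu$, $\tau$, and $t$.

Start from the zero state and let $\tau=1/k$. The identity \eqref{eq:w} holds for all $t\ge0$, with $\rho=0$. Since $Q_1(j)=-14j$, it gives, for large $k$ and $t\in[k^2+1,k^2+k]$,
\[
w=\tfrac12\mu+7\mu\sin kt+O(\mu^2).
\]
The function $\Phi(7\mu\sin kt)$ has mean zero. Adding $\mu/2$ to its argument raises it by at most $\mu/2$, and does so only when $|\sin kt|<1/2$, that is, during one third of each period. Since $g$ has mean $1/2$, the mean of $\ddot y$ over each period is at most
\[
\tfrac16\mu-\tfrac12\mu+O(\mu^2)\le-\tfrac14\mu
\]
for small $\mu$. So $\dot y$ falls by at least $\mu k/4-c$ across $J_k$. Letting $k\to\infty$ shows that no $\epsilon$, $T_\epsilon$, and $\tau^*$ can make \eqref{eq:goal} hold for all $\tau<\tau^*$.

\section{Conclusions}\label{sec:conclusion}
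Under Assumptions \ref{ass:iss}--\ref{ass:uc}, the stability theorem of Ha and Back follows from two elementary properties of a low-pass filter and the inequality \eqref{eq:key}. The argument never differentiates the uncertain gain or the saturations, and the only Lyapunov function it uses is the nominal one. The examples show that the two conditions left implicit in \cite{HB2019} have to be part of the statement. We have not estimated $\tau^*$ explicitly, and doing so would be a natural next step.

\end{document}
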